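# How Conservation Yields Convergence and Generalization in Decentralized Training: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) proved three theorems on decentralized gradient descent for two-layer ReLU convolutional networks: an early risk bound that depends on the topology, convergence of the training loss, and upper and lower risk bounds at a fitted iterate. We give a short, self-contained proof of all three. It follows one number for each client and example, the accumulated loss derivative that has reached that client. Averaging conserves the sum of these numbers over clients, so a bound on their size already bounds the total training loss. This removes the reference network, the distance potential and the descent analysis. No hypothesis is added, several are weakened, and the fitting time falls from quadratic to linear in the number of clients, up to logarithms.

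## 1 Introduction

In decentralized training, each client combines a gradient step on its own data with an average of its neighbors' models. Li et al. (2026) describe what a two-layer CNN learns under this rule when each input consists of a signal patch and a noise patch. Their final theorem gives an iterate with small training loss at which clients with enough signal generalize and clients with too little do not.

Their proof has two parts. The first bounds the signal and noise coefficients of every filter. The second builds a reference network, proves a linearized margin for it, and establishes descent of a distance potential in each eigenmode of the mixing matrix. This raises a question:

*Does the bound on the coefficients already imply convergence?*

It does. The contributions of this paper are as follows.

1. **Convergence by conservation.** We track one array of *loads*, defined without reference to individual filters. The loads of an example sum to a fixed multiple of its cumulative loss derivative. They grow only logarithmically, so convergence follows in a few lines.

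2. **Risk bounds from the same array.** One inequality bounds the test error in terms of the loads, and it gives both the early and the fitted upper bound. The only concentration tools are Gaussian, chi-square and Hoeffding tails.

3. **Full strength.** We recover Theorems 4.4, 4.6 and 4.7 of Li et al. The fitting horizon is shorter by a factor of the number of clients, up to logarithms. One step-size condition and one initialization condition are no longer needed.

Numbered references to Li et al. follow the conference submission. In the arXiv version, the three theorems are numbered 4.4, 4.7 and 4.8.

## 2 Related Work

**Feature learning in decentralized training.** To our knowledge, Li et al. (2026) give the only previous proof of these theorems, and several of their ideas remain here. Up to normalization, our loads equal their maximal noise coefficients, by an identity in the proof of their Lemma A.7. That lemma also proves a logarithmic bound, by following the times at which a running maximum increases. We keep their use of aligned filters, of the noise Gram matrix, and of the part of the initialization that training cannot change. The main new step is to deduce convergence by summing the loads over clients.

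**Signal–noise analysis.** The decomposition of filters into signal and noise is due to Cao et al. (2022). Kou et al. (2023a) use persistent activations to treat ReLU networks. For centralized training, Kou et al. (2023b) and Meng et al. (2023) obtain logarithmic growth by comparison with scalar recursions. Kou et al. (2023b) deduce convergence from an increase of every margin at every step. Averaging can lower a client's margins, and our argument needs no such increase.

**Counting updates.** Proving convergence by bounding the total amount of updating goes back to the perceptron (Novikoff, 1962). Ji & Telgarsky (2020) bound cumulative logistic derivatives through a reference network, the device that we avoid. Closest in spirit are George et al. (2023), who count hinge-loss updates in centralized training. They also use the pairing of $\mathbf x$ with $-\mathbf x$ on which our risk lower bound rests, as does that of Li et al.

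## 3 Preliminaries

**Notation.** Vector norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\Phi$ is the standard normal distribution function. We write $\sigma(z)=\max\{z,0\}$ and allow any value $\sigma'(0)\in[0,1]$.

**Data and Model.** There are $K$ clients with $\bar n$ examples each, and $n=K\bar n$. Client $k$ has a signal $\boldsymbol\mu_k$ of norm $\mu$, taken from a family of at most $d/2$ mutually orthogonal vectors in $\mathbb R^d$. We condition on this assignment. Let $\mathbf H$ be the projector onto the orthogonal complement of the family. A draw from $\mathcal D_k$ has a uniform label $y\in\{\pm1\}$ and input $\mathbf x=(y\boldsymbol\mu_k,\boldsymbol\xi)$, with $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\mathbf H)$ independent of $y$.

The training examples are independent and indexed by $a\in[n]$. Example $a$ is drawn by its *owner* $q(a)\in[K]$. We write $a\sim k$ if $\boldsymbol\mu_{q(a)}=\boldsymbol\mu_k$. The network is

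$$
f=F_{+1}-F_{-1},\qquad F_j(\mathbf W,\mathbf x)=\frac1m\sum_{r=1}^m\Big[\sigma(\langle\mathbf w_{j,r},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x^{(2)}\rangle)\Big].\tag{1}
$$

All clients start from the same filters $\mathbf w^{(0)}_{j,r}\sim\mathcal N(0,\sigma_0^2\mathbf I)$, drawn independently of each other and of the data.

**Objectives.** Let $\ell(z)=\log(1+e^{-z})$. At time $t$, example $a$ has margin $z_a^{(t)}=y_af(\mathbf W^{(t)}_{q(a)},\mathbf x_a)$, and we put $g_a^{(t)}=-\ell'(z_a^{(t)})=1/(1+e^{z_a^{(t)}})$. The training loss and the client risk are

$$
L_{\mathcal S}(\mathbf W^{(t)})=\frac1n\sum_a\ell(z_a^{(t)}),\qquad \mathcal R_k(\mathbf W)=\mathbb P_{(\mathbf x,y)\sim\mathcal D_k}\{yf(\mathbf W,\mathbf x)\le0\}.\tag{2}
$$

**Communication and Updates.** For a step size $\eta>0$, put

$$
D=\sigma_p^2d,\qquad \theta=\frac{\mu^2}{D},\qquad h=\frac{\eta D}{\bar nm}.
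$$

Decentralized gradient descent with mixing matrix $\mathbf M$ reads

$$
\mathbf w^{(t+1)}_{k,j,r}=\sum_lM_{kl}\mathbf w^{(t)}_{l,j,r}+\frac{jh}{D}\sum_{a:\,q(a)=k}g_a^{(t)}\Big[\sigma'(\langle\mathbf w^{(t)}_{k,j,r},y_a\boldsymbol\mu_k\rangle)\boldsymbol\mu_k+\sigma'(\langle\mathbf w^{(t)}_{k,j,r},\boldsymbol\xi_a\rangle)y_a\boldsymbol\xi_a\Big].\tag{3}
$$

**Assumption 3.1** (Mixing matrix). *$\mathbf M$ is a symmetric, positive semidefinite stochastic matrix whose second eigenvalue satisfies $\lambda_2<1$.*

Then $\mathbf M-\mathbf 1\mathbf 1^\top/K$ is positive semidefinite with norm $\lambda_2$, so

$$
M_{kk}\ge1/K,\qquad \big|[\mathbf M^s]_{kq}-1/K\big|\le\lambda_2^s\quad(s\ge0).\tag{4}
$$

## 4 Main Results

**Assumption 4.1.** *Let $\delta\in(0,1)$ and $L=\log(2mnK/\delta)$. For a large universal constant $C_1$:*

- *$d\ge C_1n^2L^2$ and $D\ge n\mu^2$;*
- *$\bar n,m\ge C_1\log(d/\delta)$;*
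- *$h\le\min_kM_{kk}$ and $0<\sigma_0\sqrt D\le1/10$.*

These conditions follow from those of Li et al., as Appendix A.1 checks. Assumptions 3.1 and 4.1 are in force throughout. All statements below hold simultaneously on one event $\mathcal E$ of probability at least $1-\delta$, defined in Lemma A.1. The proofs are in Appendix A.

### 4.1 Load dynamics

Define the *load* of example $a$ at client $k$ by

$$
p^{(t)}_{k,a}=h\sum_{s<t}[\mathbf M^{t-1-s}]_{k,q(a)}\,g_a^{(s)},\qquad \mathbf p_k^{(t)}=(p^{(t)}_{k,a})_{a\in[n]}.\tag{5}
$$

Equivalently, the loads start at zero and satisfy

$$
p^{(t+1)}_{k,a}=\sum_lM_{kl}\,p^{(t)}_{l,a}+h\,g_a^{(t)}\mathbf 1\{k=q(a)\}.\tag{6}
$$

The columns of $\mathbf M$ sum to one, which gives the conservation law

$$
\sum_kp^{(T)}_{k,a}=h\sum_{t<T}g_a^{(t)}.\tag{7}
$$

**Lemma 4.2** (Loads dominate coefficients). *For each $k,j,r,t$ there are numbers $\gamma_a,\rho_a\in[0,p^{(t)}_{k,a}]$ such that*

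$$
\mathbf w^{(t)}_{k,j,r}=\mathbf w^{(0)}_{j,r}+\frac jD\sum_a\big(\gamma_a\boldsymbol\mu_{q(a)}+\rho_ay_a\boldsymbol\xi_a\big).\tag{8}
$$

*If $\langle\mathbf w^{(s)}_{q(a),j,r},y_a\boldsymbol\mu_{q(a)}\rangle>0$ for all $s<t$, then $\gamma_a=p^{(t)}_{k,a}$. If $\langle\mathbf w^{(s)}_{q(a),j,r},\boldsymbol\xi_a\rangle>0$ for all $s<t$, then $\rho_a=p^{(t)}_{k,a}$.*

**Lemma 4.3** (Risk from loads). *For every $k$ and $t$,*

$$
\mathcal R_k(\mathbf W_k^{(t)})\le2\exp\Big[-\Big(\frac{\Gamma}{32\nu}\Big)^2\Big],\qquad
\Gamma=\theta\min_{y=\pm1}\sum_{a\sim k,\ y_a=y}p^{(t)}_{k,a},\qquad
\nu=\sigma_0\sqrt D+\frac{\|\mathbf p_k^{(t)}\|}{\sqrt d}.\tag{9}
$$

### 4.2 Early loads and risk

Let $\chi_k$ be the number of clients with signal $\boldsymbol\mu_k$. Following Li et al., set

$$
\mathbf A_T=\sum_{t<T}\mathbf M^t,\qquad S_k(T)=\sum_{q:\,\boldsymbol\mu_q=\boldsymbol\mu_k}[\mathbf A_T]_{kq},\qquad Q_k(T)=\sum_q[\mathbf A_T]_{kq}^2.\tag{10}
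$$

Call $T\ge1$ *early* if every entry of $h\mathbf A_T$ is at most $4$. In particular, every $T\le4/h$ is early.

**Lemma 4.4** (Early loads). *Let $c_1=1/(1+e^{13})$. If $T$ is early, then for all $k,a$,*

$$
c_1h[\mathbf A_T]_{k,q(a)}\le p^{(T)}_{k,a}\le h[\mathbf A_T]_{k,q(a)}.
$$

**Theorem 4.5** (Early generalization). *There is a universal $c>0$ with the following property. If $T$ is early and client $k$ satisfies*

$$
\sigma_0^2d\le\frac{\eta^2\sigma_p^2d}{\bar nm^2}Q_k(T),\qquad X:=\frac{\bar n\mu^4}{\sigma_p^4d}\,\frac{S_k(T)^2}{Q_k(T)}\ge\frac1c,\tag{11}
$$

*then $\mathcal R_k(\mathbf W_k^{(T)})\le e^{-cX}$.*

### 4.3 Fitting and risk at a common iterate

Fix $\epsilon\in(0,1)$ and put

$$
\alpha=\log\frac{2K}{\epsilon},\qquad T_1=\Big\lceil\frac{2K}h\Big\rceil,\qquad T_\epsilon=\Big\lceil\frac{400K\alpha}{h\epsilon}\Big\rceil=O\Big(\frac{mK\bar n\,\alpha}{\eta\epsilon\sigma_p^2d}\Big).
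$$

In this subsection we also assume, as Li et al. do, that

$$
\sigma_0\ge\frac{C_2\,n\alpha\sqrt L}{\sigma_pd}.\tag{12}
$$

The value $C_2=2304$ suffices.

**Theorem 4.6** (Training convergence). *Under (12), some integer $t_*\in[T_1,T_\epsilon)$ satisfies $L_{\mathcal S}(\mathbf W^{(t_*)})\le\epsilon$.*

The proof shows that every load is $O(\alpha)$. By (7), each example then incurs total loss $O(K\alpha/h)$ over the whole run.

**Theorem 4.7** (Generalization at a fitted iterate). *Under (12), the following hold for every client $k$ and every $t\in[T_1,T_\epsilon]$, and in particular at $t_*$.*

- ***Strong signal.*** *Suppose $h\le1-\lambda_2$, and let $\zeta\in(0,1)$. There is a universal $C$ such that $\mathcal R_k(\mathbf W_k^{(t)})\le\zeta$ whenever*

$$
\frac{\bar n\chi_k\mu^2}{\sigma_p^2d}\ge C\Big(\sigma_0\sigma_p\sqrt d+\alpha\sqrt{\frac nd}\Big)\sqrt{\log\frac2\zeta}.\tag{13}
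$$

- ***Weak signal.*** *If $B:=\bar n\chi_k\mu^4/(\sigma_p^4d)\le10^{-5}$, then $\mathcal R_k(\mathbf W_k^{(t)})\ge\Phi(-1)/2$.*

## 5 Conclusion

Averaging does not raise a maximum, does not lower a minimum, and preserves a sum. Applied to the loads, these three facts limit noise memorization, retain the learned signal, and force the training loss down. The theorems of Li et al. therefore need no separate optimization analysis. We have not revisited their propositions on graph spectra and periodic schedules, which the three theorems do not use.

## A Proofs for Decentralized Gradient Descent

### A.1 Parameter conventions

Put $\kappa=4\sqrt{L/d}$. For $C_1$ large, Assumption 4.1 gives

$$
\theta n\le1,\qquad \kappa n\le1/8,\qquad \kappa d^{1/4}\le1,\qquad n\le d/4.\tag{14}
$$

To see that our statements contain the original ones, we compare them with the explicit conditions in the appendix of Li et al. This comparison is not used in the proofs.

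- Their Appendix A.1 implies Assumption 4.1. We do not need their step-size bound involving $\lambda_{\min}(\mathbf M)$.
- Their early horizon satisfies $hT_0\le c_T\le1$, so every $T\le T_0$ is early. Our (11) omits the first of their two initialization conditions.
- Their conditions (48), (50) and (74) imply, respectively, our (12), $h\le1-\lambda_2$, and our (13).
- Their fitting window runs from $\lfloor c_TK/h\rfloor$ to $\lceil8192K^2(1+\log(8/\epsilon))^2/(h\epsilon)\rceil$. It contains ours, because $\alpha\le K(1+\log(8/\epsilon))$.

### A.2 Data and initialization

Let $\mathbf u_0=\frac1m\sum_{j,r}j\,\mathbf w^{(0)}_{j,r}$. Let $\boldsymbol\Pi$ be the projector onto the vectors in the range of $\mathbf H$ that are orthogonal to every $\boldsymbol\xi_a$.

**Lemma A.1** (The event $\mathcal E$). *With probability at least $1-\delta$, the following hold for all indices.*

- **(E1)** *$D/4\le\|\boldsymbol\xi_a\|^2\le2D$, and $|\langle\boldsymbol\xi_a,\boldsymbol\xi_b\rangle|\le\kappa D$ for $a\ne b$.*
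- **(E2)** *Each client has at least $\bar n/4$ examples of each label.*
- **(E3)** *$\|\mathbf w^{(0)}_{j,r}\|\le2\sigma_0\sqrt d$. For each $j$ and each $\mathbf v\in\{\pm\boldsymbol\mu_k,\boldsymbol\xi_a\}$, we have $\frac1m\sum_r|\langle\mathbf w^{(0)}_{j,r},\mathbf v\rangle|\le2\sigma_0\|\mathbf v\|$, and $\langle\mathbf w^{(0)}_{j,r},\mathbf v\rangle>\sigma_0\|\mathbf v\|/2$ for at least $m/4$ indices $r$.*
- **(E4)** *$0<\|\mathbf u_0\|\le4\|\boldsymbol\Pi\mathbf u_0\|$ and $\langle\mathbf u_0,\boldsymbol\mu_k\rangle\le\kappa\mu\|\mathbf u_0\|$.*

*Proof.* We use three standard bounds. A standard Gaussian exceeds $x\ge0$ with probability at most $e^{-x^2/2}$. A chi-square variable with $N$ degrees of freedom leaves $[N/2,2N]$ with probability at most $2e^{-N/16}$ (Laurent & Massart, 2000, Lemma 1). A mean of $N$ independent indicators falls $x$ below its expectation with probability at most $e^{-2Nx^2}$ (Hoeffding, 1963).

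*Norms.* The vector $\mathbf u_0$ is $\mathcal N(0,\tau^2\mathbf I)$ with $\tau^2=2\sigma_0^2/m$, and is independent of $\boldsymbol\Pi$. Also $\operatorname{rank}\mathbf H\ge d/2$ and $\operatorname{rank}\boldsymbol\Pi\ge d/4$. The chi-square bound gives the norm bounds in (E1) and (E3), together with $\tau^2d/2\le\|\mathbf u_0\|^2\le2\tau^2d$ and $\|\boldsymbol\Pi\mathbf u_0\|^2\ge\tau^2d/8$. The failure probability is at most $2(n+2m+2)e^{-d/64}$.

*Inner products.* Given $\boldsymbol\xi_b$ with $\|\boldsymbol\xi_b\|^2\le2D$, the variable $\langle\boldsymbol\xi_a,\boldsymbol\xi_b\rangle$ is a centered Gaussian of variance at most $2D^2/d$. The variable $\langle\mathbf u_0,\boldsymbol\mu_k\rangle$ is a centered Gaussian of variance $\tau^2\mu^2$. Gaussian tails at $\kappa D$ and at $\kappa\mu\tau\sqrt{d/2}$ complete (E1) and (E4), with further failure probability at most $(n^2+K)e^{-4L}$.

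*Counts and averages.* Hoeffding's bound gives (E2). Conditionally on the data, it also gives the counts in (E3), since $\Phi(-1/2)>0.3$. The averages in (E3) follow from Cauchy–Schwarz and the chi-square bound with $N=m$. These are at most $14n$ events, each failing with probability at most $2e^{-\min(\bar n,m)/200}$.

For $C_1$ large, each of the three totals is at most $\delta/3$. ∎

From now on we fix data and an initialization in $\mathcal E$. By (E1), (14) and Gershgorin's theorem, the Gram matrix of the $\boldsymbol\xi_a$ has spectrum in $[D/8,4D]$. Hence, for all $\boldsymbol\beta\in\mathbb R^n$,

$$
\tfrac13\sqrt D\,\|\boldsymbol\beta\|\le\Big\|\sum_a\beta_a\boldsymbol\xi_a\Big\|\le2\sqrt D\,\|\boldsymbol\beta\|.\tag{15}
$$

By (E3) and $\mu\le\sqrt D$,

$$
F_j(\mathbf W^{(0)},\mathbf x_a)\le2\sigma_0(\mu+\sqrt{2D})\le1/2.\tag{16}
$$

### A.3 Load decomposition

*Proof of Lemma 4.2.* Unroll (3). Averaging leaves the shared initialization unchanged. The update made by example $a$ at time $s$ reaches client $k$ at time $t$ with weight $[\mathbf M^{t-1-s}]_{k,q(a)}$. So $\gamma_a$ and $\rho_a$ are the sum (5) with each term multiplied by the corresponding factor $\sigma'\in[0,1]$, evaluated at the owner. That factor is one when its argument is positive. ∎

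Write $\boldsymbol\Delta=\mathbf w^{(t)}_{k,j,r}-\mathbf w^{(0)}_{j,r}$. Taking inner products in (8) gives

$$
j\langle\boldsymbol\Delta,\boldsymbol\mu_k\rangle=\theta\sum_{a\sim k}\gamma_a\ge0,\tag{17}
$$

$$
\Big|\langle\boldsymbol\Delta,\boldsymbol\xi_a\rangle-jy_a\rho_a\frac{\|\boldsymbol\xi_a\|^2}{D}\Big|\le\kappa n\max_bp^{(t)}_{k,b}.\tag{18}
$$

*Proof of Lemma 4.3.* Fix the test label $y$. By (E3), at least $m/4$ indices $r$ have $\langle\mathbf w^{(0)}_{y,r},y\boldsymbol\mu_k\rangle>0$. By (17), this inner product stays positive at every client with signal $\boldsymbol\mu_k$. For these filters, Lemma 4.2 gives $\gamma_a=p^{(t)}_{k,a}$ whenever $a\sim k$ and $y_a=y$. By (17) again, $F_y\ge\Gamma/4$ on the test point.

In the branch $-y$, (17) shows that the signal preactivations are at most their initial values. They therefore contribute at most $2\sigma_0\mu\le2\nu$. With $Z_r=\langle\mathbf w^{(t)}_{k,-y,r},\boldsymbol\xi\rangle$ and $N=\frac1m\sum_r|Z_r|$, we obtain

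$$
yf(\mathbf W_k^{(t)},\mathbf x)\ge\Gamma/4-2\nu-N.
$$

By (8), (15) and (E3), each $Z_r$ is a centered Gaussian with standard deviation at most

$$
\sigma_p\big(2\sigma_0\sqrt d+2\|\mathbf p_k^{(t)}\|/\sqrt D\big)=2\nu.
$$

Jensen's inequality gives $\mathbb Ee^{N^2/(16\nu^2)}\le\frac1m\sum_r\mathbb Ee^{Z_r^2/(16\nu^2)}\le\sqrt2$. If $\Gamma\ge16\nu$, an error requires $N\ge\Gamma/8$, and Markov's inequality gives (9). If $\Gamma<16\nu$, the bound in (9) exceeds one. ∎

### A.4 Early generalization

*Proof of Lemma 4.4.* Since $g_a^{(s)}\le1$, (5) gives $p^{(t)}_{k,a}\le h[\mathbf A_T]_{k,q(a)}\le4$ for all $t\le T$. For these times, (16)–(18) and (14) give

$$
z_a^{(t)}\le F_{y_a}(\mathbf W^{(t)}_{q(a)},\mathbf x_a)\le\tfrac12+4\theta n+8+4\kappa n\le13.
$$

Thus $g_a^{(t)}\ge c_1$, and (5) gives the lower bound. ∎

*Proof of Theorem 4.5.* Lemma 4.4 and (E2) give $\Gamma\ge c_1\theta h\bar nS_k(T)/4$ and $\|\mathbf p_k^{(T)}\|^2\le h^2\bar nQ_k(T)$. The first condition in (11) is equivalent to $\sigma_0^2D\le h^2\bar nQ_k(T)/d$. Hence $\nu\le2h\sqrt{\bar nQ_k(T)/d}$, and

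$$
\Big(\frac{\Gamma}{32\nu}\Big)^2\ge\Big(\frac{c_1}{256}\Big)^2\,\bar n\theta^2d\,\frac{S_k(T)^2}{Q_k(T)}=2cX,\qquad c:=\frac12\Big(\frac{c_1}{256}\Big)^2.
$$

By Lemma 4.3 and $cX\ge1$, the risk is at most $2e^{-2cX}\le e^{-cX}$. ∎

### A.5 Load bound and training convergence

Let $G_a=\{r:\langle\mathbf w^{(0)}_{y_a,r},\boldsymbol\xi_a\rangle>\sigma_0\sqrt D/4\}$. By (E1) and (E3), $|G_a|\ge m/4$.

**Lemma A.2** (Logarithmic growth). *Assume (12). For all $t\le T_\epsilon$ and all $k,a$,*

$$
p^{(t)}_{k,a}\le16\log(1+Kht)\le144\alpha.\tag{19}
$$

*Moreover, $z_a^{(t)}\ge-1$, and for $r\in G_a$ the filter $\mathbf w^{(t)}_{k,y_a,r}$ has $\rho_a=p^{(t)}_{k,a}$.*

*Proof.* We have $h\le1$, $e^\alpha=2K/\epsilon\ge2$ and $\alpha\le e^\alpha/2$. The second inequality in (19) therefore follows from

$$
1+KhT_\epsilon\le1+K+400K^2\alpha/\epsilon\le e^\alpha+50e^{3\alpha}\le e^{9\alpha}.
$$

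The first holds at $t=0$. Suppose it holds for all loads through time $t\le T_\epsilon$. We prove the remaining claims at time $t$, and then the first inequality at time $t+1$. Fix $a$, and write $q=q(a)$ and $p_l=p^{(t)}_{l,a}$.

*Step 1: the margin.* Through time $t$, the error in (18) is at most $144\kappa n\alpha$, which is at most $\sigma_0\sqrt D/4$ by (12). So for $r\in G_a$ and $s\le t$, the owner's filter and its coefficient at time $s$ satisfy

$$
\langle\mathbf w^{(s)}_{q,y_a,r},\boldsymbol\xi_a\rangle>\rho_a/4\ge0.
$$

Lemma 4.2 now gives the claim about $\rho_a$ at every client. The same display at $s=t$ then gives $F_{y_a}(\mathbf W_q^{(t)},\mathbf x_a)\ge p_q/16$. In the other branch, (16)–(18) give $F_{-y_a}(\mathbf W_q^{(t)},\mathbf x_a)\le\frac12+\sigma_0\sqrt D/4\le1$. Therefore

$$
z_a^{(t)}\ge p_q/16-1,\qquad g_a^{(t)}\le e^{1-p_q/16}.
$$

*Step 2: the next load.* Put $b=hg_a^{(t)}/M_{qq}$. Then $b\le1$ by Assumption 4.1, and $b\le Khg_a^{(t)}$ by (4). The owner's update in (6) is

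$$
p^{(t+1)}_{q,a}=\sum_{l\ne q}M_{ql}\,p_l+M_{qq}(p_q+b).
$$

Thus every new load of $a$ is a convex combination of $p_1,\dots,p_K$ and $p_q+b$. The first $K$ of these numbers already obey the required bound. So does the last, because

$$
e^{(p_q+b)/16}\le e^{p_q/16}(1+b/8)\le e^{p_q/16}+\frac e8Kh\le1+Kh(t+1).\qquad∎
$$

*Proof of Theorem 4.6.* If $z\ge-1$, then $g=-\ell'(z)\le3/4$, and so $\ell(z)=-\log(1-g)\le2g$. By Lemma A.2 and the conservation law (7), every example satisfies

$$
\sum_{t<T_\epsilon}\ell(z_a^{(t)})\le2\sum_{t<T_\epsilon}g_a^{(t)}=\frac2h\sum_kp^{(T_\epsilon)}_{k,a}\le\frac{288K\alpha}{h}.
$$

Averaging over $a$ gives the same bound for $\sum_{t<T_\epsilon}L_{\mathcal S}(\mathbf W^{(t)})$. Since $T_1\le3K/h\le5K\alpha/(h\epsilon)$, the interval $[T_1,T_\epsilon)$ contains at least $395K\alpha/(h\epsilon)$ integers. At one of them the loss is at most $\epsilon$. ∎

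### A.6 Generalization analysis

*Proof of the upper bound in Theorem 4.7.* By (4), every entry of $h\mathbf A_{T_1}$ is within $h/(1-\lambda_2)\le1$ of $hT_1/K\in[2,3]$, and so lies in $[1,4]$. Thus $T_1$ is early, and by Lemma 4.4 every load at time $T_1$ is at least $c_1$. By (6), the smallest load never decreases. Together with (19), this gives

$$
c_1\le p^{(t)}_{k,a}\le144\alpha\qquad(T_1\le t\le T_\epsilon).
$$

Hence $\Gamma\ge c_1\theta\bar n\chi_k/4$ and $\nu\le144(\sigma_0\sqrt D+\alpha\sqrt{n/d})$. With $C=2\cdot10^4/c_1$, condition (13) yields $\Gamma/(32\nu)\ge\sqrt{\log(2/\zeta)}$. Lemma 4.3 then bounds the risk by $\zeta$. ∎

*Proof of the lower bound in Theorem 4.7.* Let $\mathbf u=\frac1m\sum_{j,r}j\,\mathbf w^{(t)}_{k,j,r}$. The test points $(\mathbf x,y)$ and $(-\mathbf x,-y)$ have the same law. Since $\sigma(z)-\sigma(-z)=z$, their margins add up to $\langle\mathbf u,\boldsymbol\mu_k\rangle+y\langle\mathbf u,\boldsymbol\xi\rangle$. When this sum is nonpositive, at least one of the two points is an error. Provided $\mathbf H\mathbf u\ne0$, it follows that

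$$
2\mathcal R_k(\mathbf W_k^{(t)})\ge\Phi\Big(-\frac{\langle\mathbf u,\boldsymbol\mu_k\rangle}{\sigma_p\|\mathbf H\mathbf u\|}\Big).\tag{20}
$$

By (8), $\boldsymbol\Pi\mathbf u=\boldsymbol\Pi\mathbf u_0$. So (E4) gives $0<\|\mathbf u_0\|\le4\|\mathbf H\mathbf u\|$, and hence $\|\mathbf H(\mathbf u-\mathbf u_0)\|\le5\|\mathbf H\mathbf u\|$. Summing (8) over filters gives

$$
\mathbf u-\mathbf u_0=\frac1D\sum_a\big(\bar\gamma_a\boldsymbol\mu_{q(a)}+\bar\rho_ay_a\boldsymbol\xi_a\big),\qquad \bar\gamma_a\le2p^{(t)}_{k,a},\qquad \bar\rho_a\ge\tfrac14p^{(t)}_{k,a}.
$$

The last inequality holds because all coefficients are nonnegative and the filters in $G_a$ carry the full load, by Lemma A.2. Now (15) gives

$$
\|\mathbf p_k^{(t)}\|\le12\sqrt D\,\|\mathbf H(\mathbf u-\mathbf u_0)\|\le60\sqrt D\,\|\mathbf H\mathbf u\|.
$$

Exactly $\bar n\chi_k$ examples satisfy $a\sim k$. By (E4) and Cauchy–Schwarz,

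$$
\langle\mathbf u,\boldsymbol\mu_k\rangle\le\kappa\mu\|\mathbf u_0\|+2\theta\sqrt{\bar n\chi_k}\,\|\mathbf p_k^{(t)}\|\le\big(4\kappa\mu+120\,\theta\sqrt{\bar n\chi_kD}\big)\|\mathbf H\mathbf u\|.
$$

Here $\theta\sqrt{\bar n\chi_kD}=\sigma_pB^{1/2}$, and $\kappa\mu\le\kappa\sigma_p(Bd)^{1/4}\le\sigma_pB^{1/4}$ by (14). The ratio in (20) is therefore at most $4B^{1/4}+120B^{1/2}$, which is below one when $B\le10^{-5}$. Thus $\mathcal R_k(\mathbf W_k^{(t)})\ge\Phi(-1)/2$. ∎
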